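# Randomized Order Statistics and an Exact Distribution-Free Theory for Geometric Quantiles

Claude

*Autonomous unpublished manuscript*

A continuous univariate distribution function, evaluated at an order statistic, has a beta law that does not depend on the population. We show that the geometric quantiles of Chaudhuri (1996) have an exact counterpart of this property in every finite dimension. From $n\ge d$ independent observations on any nonatomic distribution in $\mathbb R^d$, we construct randomized statistics whose population spatial rank has a known polynomial density on the unit ball. When $d=1$ they include the usual order statistics. For $d\ge2$ we prove the converse: up to symmetrization and null sets, these are the only statistics whose spatial rank has the same law under all bounded densities. Thus randomization is unavoidable, and at least $d$ observations are needed. If the rank of such a statistic has mean $u$, its total variance is at least $d(1-|u|^2)/(n+2)$. This bound is attained at $u=0$ when $n-d$ is even, and asymptotically at every $u$. Averaging out the randomization gives unbiased estimates of multivariate L moments, which determine any distribution with a finite mean. It also gives L estimates that come arbitrarily close to the information bound in location families with finite variance and finite Fisher information.

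KEY WORDS: Beta distribution; Distribution-free statistic; L estimation; Mixed discriminant; Probability integral transform; Spatial rank; Tolerance limit.

## 1. INTRODUCTION

Much of nonparametric statistics on the real line rests on one fact. If $F$ is continuous and $X_{i:n}$ is the $i$th order statistic of a sample from $F$, then $F(X_{i:n})$ has the $\mathrm{Beta}(i,n+1-i)$ distribution. This gives the tolerance limits of Wilks (1941), the prediction probability $i/(n+1)$ used in conformal inference, and unbiased estimates of L moments (Hosking 1990). Robbins (1944) showed that order statistics are essentially the only statistics with this distribution-free property. Early attempts to find a substitute for them in several dimensions were surveyed by Barnett (1976).

Chaudhuri (1996) defined the geometric quantile $Q_P(u)$ of a distribution $P$ on $\mathbb R^d$, for $u$ in the open unit ball $B$, as the minimizer of $E(|q-X|-|X|)-\langle u,q\rangle$. One of his aims was a sampling theory that would support inference, and he proposed weighted averages of these quantiles as L estimates. The associated distribution function is the spatial rank
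$$F_P(y)=E\,S(y-X),\qquad S(x)=x/|x|,\quad S(0)=0 .$$
The sampling theory developed since then consists of limit theorems and inequalities (see, e.g., Koltchinskii 1997; Chakraborty and Chaudhuri 2014; Gnettner, Yeon, and Kokoszka 2026). The exact theory appears to be lost, because the law of $F_P(X)$ depends on $P$ when $d\ge2$ (see Hallin and Konen 2024). Exact multivariate results have been obtained for other objects. Examples are the statistically equivalent blocks of Tukey (1947), the transport ranks of Chernozhukov, Galichon, Hallin, and Henry (2017) and Hallin, del Barrio, Cuesta-Albertos, and Matrán (2021), and the conformal version of those ranks due to Ndiaye (2025). To our knowledge, no statistic $Y$ with a distribution-free spatial rank $F_P(Y)$ has been described for any $d\ge2$.

This article constructs such statistics and finds all of them. The idea is as follows. If $V$ has density $w$, then $Q_P(V)$ has density $w\{F_P(y)\}\det F_P'(y)$ in smooth cases. Since $F_P$ is linear in $P$, this expression is a polynomial of degree $n$ in $P$ whenever $w$ is a polynomial of degree $n-d$. It therefore has an unbiased estimate based on $n$ observations. That estimate turns out to have total mass one for every sample, and it is nonnegative under a simple condition on $w$. A point drawn from it is distributed exactly as $Q_P(V)$, although $P$ is unknown.

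Several ingredients are classical. The link between polynomial functionals and unbiased estimates is due to Halmos (1946). For constant $w$, our estimate is a normalized mixed Monge–Ampère measure (see Passare and Rullgård 2004), and weighted Monge–Ampère measures are familiar in geometry (see Berman and Berndtsson 2013). Determinantal weights on small subsamples also produce exact unbiasedness in least squares (Dereziński and Warmuth 2018).

In Section 2 we define the statistics, derive their exact distribution, and prove a multivariate analog of Robbins's theorem. In Section 3 we determine how accurate they can be and apply them to L estimation. Section 4 contains some remarks, and the proofs of all theorems are in the Appendix.

## 2. GEOMETRIC ORDER STATISTICS: DEFINITION AND EXACT PROPERTIES

The construction does not depend on the Euclidean norm, so we give it in general form. Let $K\subset\mathbb R^d$ be a compact convex set with nonempty interior, and let $h(q)=\max_{s\in K}\langle s,q\rangle$. Let $\mathcal C$ be the class of convex functions $g:\mathbb R^d\to\mathbb R$ such that $g(tq)/t\to h(q)$ as $t\to\infty$, for every $q$. For $g\in\mathcal C$ and almost every $u\in K$, the function $g(q)-\langle u,q\rangle$ has a unique minimizer $Q_g(u)$ (see the Appendix).

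Let $\rho(x,q)$ be a loss that is measurable in $x$ and has $\rho(x,\cdot)\in\mathcal C$ for every $x$. Put
$$g_P(q)=E\{\rho(X,q)-\rho(X,0)\},\qquad Q_P=Q_{g_P}.$$
For any norm, the choice $\rho(x,q)=\|q-x\|$, with $K$ the dual unit ball, gives Chaudhuri's quantiles in that norm. We speak of the *Euclidean case* when $\rho(x,q)=|q-x|$ and $K=\bar B$. In that case $g_P$ is differentiable, with gradient $F_P$, whenever $P$ has no atoms.

A polynomial $w$ on $\mathbb R^d$ of degree at most $m$ has a unique *polar form* of order $m$. This is the symmetric function $W(s_1,\dots,s_m)$ that is affine in each argument and satisfies $W(v,\dots,v)=w(v)$ (see Ramshaw 1989). We call $w$ an *admissible weight of order $m$* if
$$\int_K w(v)\,dv=1\qquad\text{and}\qquad W\ge0\ \text{ on }K^m .$$
An admissible weight is a probability density on $K$, and $V$ will denote a random vector with this density. The only admissible weight of order zero is the uniform density.

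Now let $n\ge d$ and $m=n-d$. Given observations $x_1,\dots,x_n$, write $\hat Q_A$ for the sample quantile function of the subsample $(x_i:i\in A)$. For a polynomial $w$ of degree at most $m$, define a signed measure on the Borel sets $E\subset\mathbb R^d$ by
$$\Pi_w(x_1,\dots,x_n;E)=\frac1{n!}\sum_{\emptyset\ne A\subset\{1,\dots,n\}}(-1)^{n-|A|}|A|^n\int_K\mathbf 1\{\hat Q_A(u)\in E\}\,w(u)\,du .\tag{1}$$

### 2.1 Existence, Exact Distribution and Computation

**Theorem 2.1.1.** *Let $n\ge d\ge1$, and let $w$ be admissible of order $n-d$. Then $\Pi_w(x_1,\dots,x_n;\cdot)$ is a probability measure for all $x_1,\dots,x_n$. Let $X_1,\dots,X_n$ be iid with an arbitrary distribution $P$, and given these observations let $Y$ be drawn from $\Pi_w(X_1,\dots,X_n;\cdot)$. Then*
$$Y\overset{d}{=}Q_P(V).$$
*If $g_P$ is differentiable, then $\nabla g_P(Y)$ has density $w$. In particular, in the Euclidean case $F_P(Y)$ has density $w$ for every nonatomic $P$.*

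We call $Y$ the *geometric order statistic* with weight $w$. To explain the name, take the Euclidean case with $d=1$ and $w(v)\propto(1+v)^{i-1}(1-v)^{n-i}$. Then $\hat Q_A(V)$ is distributed as the $i$th smallest of $n$ draws with replacement from the subsample. The alternating sum in (1) retains only the sequences of draws that use every index, and so $Y=X_{i:n}$.

From here until Section 4 we consider the Euclidean case with $d\ge2$. By (1), $Y$ is equivariant under translations and positive scalings, and under orthogonal maps if $w$ is transformed as well. For $n=d$, Theorem 2.1.1 is a probability integral transform: $d$ observations produce one point whose spatial rank is uniform on $B$.

For larger $n$, fix a unit vector $\theta$ and integers $j,k\ge0$ with $j+2k=n-d$, and put
$$w_{j,\theta}(v)\propto(1-|v|^2)^k(1+\langle\theta,v\rangle)^j .\tag{2}$$
Its polar form is proportional to an average of products of the nonnegative factors $1-\langle s_a,s_b\rangle$ and $1+\langle\theta,s_c\rangle$. Hence it is admissible. Under (2), the density of $\langle\theta,V\rangle$ is proportional to $(1-t^2)^{k+(d-1)/2}(1+t)^j$, and we obtain the following.

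**Fact 2.1.2.** *Let $P$ be nonatomic, let $Y$ have weight $w_{j,\theta}$, and let $X_{n+1}$ be a further independent observation. With $i=(n+1+j)/2$,*
$$\frac{1+\langle\theta,F_P(Y)\rangle}{2}\sim\mathrm{Beta}(i,n+1-i),\qquad E\,S(Y-X_{n+1})=\frac{j}{n+1}\,\theta .$$
*If $j=0$, then $|F_P(Y)|^2\sim\mathrm{Beta}\{d/2,(n-d)/2+1\}$.*

The first law is that of the univariate theory for the same sample size, except that $i$ is a half-integer when $d$ is even. We call the statistic with $j=0$ the *central order statistic*. In the plane, with $n$ even, it satisfies
$$\Pr\{|F_P(Y)|>r\}=(1-r^2)^{n/2}.$$
For $n=100$, it therefore lies in the population quantile ball $\{y:|F_P(y)|\le.25\}$ with probability $.960$, whatever the nonatomic population may be.

There is also a geometric description of $\Pi_w$. The mixed discriminant $\mathcal D(A_1,\dots,A_d)$ is the symmetric multilinear function of $d$ symmetric matrices with $\mathcal D(A,\dots,A)=\det A$. If $\Theta$ is the matrix with rows $\theta_1^T,\dots,\theta_d^T$, then
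$$\mathcal D(\theta_1\theta_1^T,\dots,\theta_d\theta_d^T)=(\det\Theta)^2/d!.\tag{3}$$
By the spectral theorem, $\mathcal D$ is thus nonnegative and monotone on positive semidefinite matrices. Write $H(x)=|x|^{-1}\{I-S(x)S(x)^T\}$ for the Hessian of $|x|$.

**Theorem 2.1.3.** *Let $x_1,\dots,x_n$ be distinct, and let $w$ be any polynomial of degree at most $n-d$. Then $\Pi_w$ has the density*
$$p(y)=\binom nd^{-1}\sum_{|J|=d}\mathcal D\{H(y-x_i):i\in J\}\;W\{S(y-x_l):l\notin J\}.\tag{4}$$
*If $n=d$ and $w$ is uniform, then $\Pi_w$ is the law of the common point $Z$ of the hyperplanes $\langle\theta_i,y-x_i\rangle=0$, $1\le i\le d$, where the unit vectors $\theta_1,\dots,\theta_d$ have joint density proportional to $|\det\Theta|$.*

For an admissible $w$, distinct observations, and any constant $W^*\ge\max_{K^m}W$, we can therefore generate $Y$ as follows.

*Step 1.* Choose $d$ of the observations at random. Pass random hyperplanes through them as in Theorem 2.1.3, and compute the intersection $Z$.

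*Step 2.* Evaluate $W$ at the signs $S(Z-x_l)$ of the other observations. With probability $W/W^*$ put $Y=Z$, and otherwise return to Step 1.

Each pass succeeds with probability $1/(|B|W^*)$, whatever the data. For fixed $d$, one can evaluate $W$ in time polynomial in $n$ from the coefficients of $\prod_l(1+\langle t,s_l\rangle)$, which is the polar form of $(1+\langle t,v\rangle)^m$. For the central order statistic the expected number of passes is polynomial too. Indeed, by Wick's formula the polar form of $(1-|v|^2)^k$ is $E\prod_l(\gamma_0+\mathrm i\langle\gamma,s_l\rangle)/(2k-1)!!$, where $(\gamma_0,\gamma)$ is standard normal in $\mathbb R^{1+d}$. Hölder's inequality bounds this by $2^kk!/(2k-1)!!=O(k^{1/2})$. The normalizing constant in (2) is $O(k^{d/2})$, so we may take $W^*=O(n^{(d+1)/2})$.

### 2.2 Uniqueness

A randomized statistic $Y$ with values in $\mathbb R^d$ is specified by its conditional distribution given $X_1,\dots,X_n$. We call it *distribution-free* if the law of $F_P(Y)$ is the same for all $P$ with a bounded density. Averaging the conditional distribution over permutations of the sample does not change this law, and we call the average the *symmetrization*.

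**Theorem 2.2.1.** *Let $d\ge2$. A randomized statistic based on $n$ observations is distribution-free if and only if $n\ge d$ and, for some admissible weight $w$ of order $n-d$, its symmetrization equals $\Pi_w(x_1,\dots,x_n;\cdot)$ for Lebesgue almost every $(x_1,\dots,x_n)$.*

No equivariance or continuity is assumed of the statistic, and nothing is assumed about the common law of its rank. The theorem shows that this law must have a polynomial density, and that it determines the symmetrized statistic. Since (4) is a density, it also shows that *no nonrandomized statistic is distribution-free when $d\ge2$*. This rules out the observations themselves, the sample geometric quantiles, and every deterministic modification of them.

## 3. STATISTICAL PROPERTIES

### 3.1 Sampling Variation and Asymptotic Distribution

A geometric order statistic with $EV=u$ is a natural estimate of $Q_P(u)$, since $E\,S(Y-X_{n+1})=u$ for every nonatomic $P$. Its error on the rank scale does not depend on $P$, so we may ask for the smallest possible error.

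**Theorem 3.1.1.** *Let $Y$ be a distribution-free statistic based on $n$ observations, let $P$ have a bounded density, and put $u=E\,F_P(Y)$. Then*
$$E|F_P(Y)-u|^2\ \ge\ \frac{d(1-|u|^2)}{n+2}.\tag{5}$$
*When $u=0$, equality holds if and only if $n-d$ is even and $Y$ has the weight of the central order statistic.*

Bias does not help asymptotically. Adding the squared bias to (5) shows that
$$\liminf_n\, nE|F_P(Y_n)-u|^2\ge d(1-|u|^2)$$
for every $u\in B$ and every sequence of distribution-free statistics. The next theorem shows that this limit can be reached.

Recall that if $P$ has a density bounded on bounded sets, then $F_P$ is continuously differentiable with positive definite derivative $E\,H(y-X)$. We write $D_1$ for this derivative at $y=Q_P(u)$.

**Theorem 3.1.2.** *Fix $u\in B$. For all large $n$ there are admissible weights $w_n$ of order $n-d$, with mean exactly $u$, whose order statistics $Y_n$ satisfy*
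$$n^{1/2}\{F_P(Y_n)-u\}\xrightarrow{d}N\{0,(1-|u|^2)I\},\qquad nE|F_P(Y_n)-u|^2\to d(1-|u|^2)$$
*for every nonatomic $P$. If $P$ has a density bounded on bounded sets, then*
$$n^{1/2}\{Y_n-Q_P(u)\}\xrightarrow{d}N\{0,(1-|u|^2)D_1^{-2}\}.$$

Under the same density condition, theorem 3.1.2 of Chaudhuri (1996) gives the sample quantile $\hat Q_n(u)$ the limiting dispersion $D_1^{-1}D_2D_1^{-1}$. Here $D_2$ is the dispersion matrix of $S\{Q_P(u)-X\}$. On the rank scale the limiting dispersion is $D_2$, whose trace is $1-|u|^2$. The price of an exact law is therefore a factor of precisely $d$ in limiting total variance on that scale.

### 3.2 L Moments and L Estimates

The randomization, and nearly all of the loss of efficiency, can be removed by taking linear combinations. For a polynomial $w$ of degree at most $m$, put $r=m+d$ and
$$\lambda_w(P)=\int_BQ_P(u)w(u)\,du,\qquad \Lambda_w(x_1,\dots,x_r)=\int y\,\Pi_w(x_1,\dots,x_r;dy).$$
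We call $\lambda_w(P)$ a *geometric L moment*. Multivariate L moments were defined through concomitants by Serfling and Xiao (2007) and through transport maps by Decurninge (2014). The next theorem shows that the geometric ones have the main properties of Hosking's univariate L moments.

**Theorem 3.2.1.** *Suppose that $E|X|<\infty$.*

*a. The function $Q_P$ is integrable on $B$, and $E\,\Lambda_w(X_1,\dots,X_r)=\lambda_w(P)$. Thus for $n\ge r$ the U-statistic with kernel $\Lambda_w$ is unbiased for $\lambda_w(P)$. The L estimate $\int_B\hat Q_n(u)w(u)\,du$ is exactly the V-statistic with the same kernel.*

*b. The L moments determine $P$ among all distributions with a finite mean.*

*c. If $E|X|^2<\infty$, both statistics in part a equal $\lambda_w(P)+n^{-1}\sum_i\psi_w(X_i)+o_P(n^{-1/2})$, where $\psi_w(x)=r\{E\,\Lambda_w(x,X_2,\dots,X_r)-\lambda_w(P)\}$ is square integrable. In particular, they are asymptotically normal.*

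Chernoff, Gastwirth, and Johns (1967) showed that univariate L estimates can be asymptotically efficient. With matrix weights, geometric L estimates come arbitrarily close to efficiency.

**Theorem 3.2.2.** *Let $f$ be a known density on $\mathbb R^d$ with finite second moments, such that $f^{1/2}$ has a square integrable weak gradient. Let $\mathcal I$ be the Fisher information matrix of the family $f(x-\mu)$. For every $\varepsilon>0$ there are a matrix polynomial $A(u)$ with $\int_BA(u)\,du=I$ and a vector $c$ such that*
$$\hat\mu_n=\int_BA(u)\hat Q_n(u)\,du-c$$
*satisfies $n^{1/2}(\hat\mu_n-\mu)\xrightarrow{d}N(0,\Sigma)$ with $\|\Sigma-\mathcal I^{-1}\|<\varepsilon$. The corresponding U-statistic, minus $c$, has the same limit law and is exactly unbiased for $\mu$ once $n$ reaches the order of its kernel.*

## 4. SOME CONCLUDING REMARKS

1. As with a univariate tolerance limit, the quantity whose law is known is the population rank of the statistic. The probability contents of geometric quantile balls still depend on $P$, and our results do not change that.

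2. Several quantiles can be treated jointly. Apply Theorem 2.1.1 in dimension $\ell d$ to the loss $\rho(x,q_1)+\dots+\rho(x,q_\ell)$. For any admissible weight of order $n-\ell d$ on $K^\ell$, this gives a statistic distributed as $(Q_P(V_1),\dots,Q_P(V_\ell))$.

3. Theorem 2.1.1 covers other convex problems. One example is multiresponse quantile regression, when each observation is a replicate of a fixed design of full rank. For another, let $K=\bar B$, let $n-d$ be even, and use the central weight with any loss in $\mathcal C$. Since $V$ is a subgradient of $g_P$ at $Q_P(V)$, the shortest subgradient of $g_P$ at $Y$ has mean squared length at most $d/(n+2)$. The general problem of finding nearly stationary points of an expected convex loss is studied by Areces, Duchi, and Sommers (2026). We make no claim of optimality for that problem.

4. Some questions remain open. We have proved the converse only for the Euclidean norm. We have not found the extreme points of the set of admissible weights for $d\ge2$, or the exact minimum of the left side of (5) for finite $n$ and general $u$.

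## APPENDIX: PROOFS

### Proof of Theorem 2.1.1

We begin with some standard convex analysis (Rockafellar 1970, secs. 8, 10, 23, 25, and 27). A function $g\in\mathcal C$ has recession function $h$, so $g(q+z)-g(q)\le h(z)$. Hence its subgradients lie in $K$, and all members of $\mathcal C$ share a Lipschitz constant. Dominated convergence now gives $g_P\in\mathcal C$.

For $u$ interior to $K$ we have $h(z)>\langle u,z\rangle$ whenever $z\ne0$. The minimizers of $g-\langle u,\cdot\rangle$ therefore form a nonempty compact set. This set is the subdifferential at $u$ of the conjugate function $g^*$, so it is a single point for almost every $u$. If $g_k\to g$ pointwise in $\mathcal C$, the convergence is locally uniform, and by convexity $Q_{g_k}(u)\to Q_g(u)$ for almost every $u$.

Let $w$ be any polynomial of degree at most $m=n-d$, and let $\varphi$ be bounded and continuous. By the preceding remarks,
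$$M(g)=\int_K\varphi\{Q_g(u)\}w(u)\,du$$
is continuous under pointwise convergence in $\mathcal C$. For $g_1,\dots,g_n\in\mathcal C$, let $\bar g_A$ be the average of the $g_i$ with $i\in A$, and define a finite signed measure $\pi$ by
$$\int\varphi\,d\pi(g_1,\dots,g_n)=\frac1{n!}\sum_{A\ne\emptyset}(-1)^{n-|A|}|A|^nM(\bar g_A).$$
This measure is weakly continuous in $(g_1,\dots,g_n)$, and it equals $\Pi_w$ when $g_i=\rho(x_i,\cdot)$. In particular, $\Pi_w$ is measurable in the observations, and in the Euclidean case it is weakly continuous in them. By inclusion and exclusion, $\sum_A(-1)^{n-|A|}|A|^n=n!$, so the total mass of $\pi$ is $\int_Kw$.

We claim that $\pi\ge0$ if $W\ge0$ on $K^m$. We also claim that for all $g_1,\dots,g_N\in\mathcal C$ and every probability vector $(t_1,\dots,t_N)$,
$$M\Big(\sum_it_ig_i\Big)=\sum_{i_1,\dots,i_n}t_{i_1}\cdots t_{i_n}\int\varphi\,d\pi(g_{i_1},\dots,g_{i_n}).\tag{A.1}$$

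Suppose first that all the functions are smooth. For smooth $g\in\mathcal C$, the map $\nabla g$ takes values in $K$, and almost every $u\in K$ has the single preimage $Q_g(u)$. The area formula (Evans and Gariepy 1992, sec. 3.3) gives
$$\int\det\nabla^2g\,dy=|K|,\qquad M(g)=\int\varphi\;w(\nabla g)\det\nabla^2g\;dy .$$
Put
$$p(g_1,\dots,g_n)=\binom nd^{-1}\sum_{|J|=d}\mathcal D(\nabla^2g_i:i\in J)\,W(\nabla g_l:l\notin J).\tag{A.2}$$
This function of $y$ is integrable, because $W$ is bounded on $K^m$ and $0\le\mathcal D(\nabla^2g_i:i\in J)\le d^d\det\nabla^2\bar g_J$. It is symmetric in the $g_i$ and affine in each of them, and $p(g,\dots,g)=w(\nabla g)\det\nabla^2g$. Hence (A.1) holds with $p\,dy$ in place of $d\pi$. In particular,
$$|A|^nM(\bar g_A)=\sum_{(i_1,\dots,i_n)\in A^n}\int\varphi\;p(g_{i_1},\dots,g_{i_n})\,dy .$$
In the alternating sum over $A$, only the $n!$ sequences that contain every index survive. Thus $\pi$ has density (A.2), and both claims follow.

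In general, convolve each $g_i$ with a smooth probability density supported on a small ball about the origin. The result is smooth, convex, and uniformly close to $g_i$, so it lies in $\mathcal C$. Both claims pass to the limit by the continuity of $M$. This proves that $\Pi_w$ is a probability measure when $w$ is admissible.

Finally, take an infinite iid sequence, and put $\hat g_N=N^{-1}\sum_{i\le N}\{\rho(X_i,\cdot)-\rho(X_i,0)\}$. The strong law on a countable dense set, together with the common Lipschitz constant, shows that almost surely $\hat g_N\to g_P$ pointwise. Hence $E\,M(\hat g_N)\to M(g_P)$. By (A.1), $E\,M(\hat g_N)$ is an average of $N^n$ uniformly bounded terms, and the proportion of terms with distinct indices tends to one. Therefore
$$E\int\varphi\,d\Pi_w(X_1,\dots,X_n)=\int_K\varphi\{Q_P(u)\}w(u)\,du\tag{A.3}$$
for every polynomial $w$ of degree at most $m$. For admissible $w$, this says that $Y\overset d=Q_P(V)$. If $g_P$ is differentiable, then $\nabla g_P\{Q_P(V)\}=V$, and the proof is complete.

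### Proof of Theorem 2.1.3

Mollify the functions $|y-x_i|$ as above. Since $d\ge2$, the gradient $S(y-x_i)$ has the locally integrable weak derivative $H(y-x_i)$. Consider a closed ball that contains at most one observation. On this ball the mollified Hessians converge in $L^1$ for that observation and uniformly for the others. The mollified gradients converge boundedly almost everywhere. Hence (A.2) converges to (4) locally in $L^1$, and the weak continuity of $\pi$ proves the first assertion.

For the second assertion we smooth in a different way. Let $\sigma$ be the uniform distribution on the unit sphere. We use the classical formula $|x|=c\int|\langle\theta,x\rangle|\,\sigma(d\theta)$, in which $c$ depends only on $d$. Let $\eta_\varepsilon$ be a smooth probability density on $[-\varepsilon,\varepsilon]$, and put
$$g_i(y)=c\int(|\cdot|*\eta_\varepsilon)(\langle\theta,y-x_i\rangle)\,\sigma(d\theta).$$
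This function is smooth, convex, and within $c\varepsilon$ of $|y-x_i|$. Its Hessian is $2c\int\theta\theta^T\eta_\varepsilon(\langle\theta,y-x_i\rangle)\,\sigma(d\theta)$. Apply (A.2) and (3), and substitute $z_i=\langle\theta_i,y-x_i\rangle$. This gives
$$\int\varphi\,d\pi(g_1,\dots,g_d)=\frac{(2c)^d}{d!\,|B|}\int|\det\Theta|\int\varphi(Z+\Theta^{-1}z)\prod_i\eta_\varepsilon(z_i)\,dz\;\sigma^d(d\Theta).$$
The assertion follows by dominated convergence as $\varepsilon\to0$.

### Proof of Theorem 2.2.1

Sufficiency follows from Theorem 2.1.1. For necessity, let $\Gamma$ be the symmetrized conditional distribution of $Y$, and let $\nu$ be the common law of $F_P(Y)$. If $P$ has a density, then $F_P$ is a homeomorphism of $\mathbb R^d$ onto $B$ with inverse $Q_P$ (see Hallin and Konen 2024, sec. 3.1). Hence $\nu(B)=1$, and the law of $Y$ is the image of $\nu$ under $Q_P$. We divide the argument into five parts.

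*A family of populations.* Let $\mathcal E$ be the space of pairs $(u,A)$, where $u\in\mathbb R^d$ and $A$ is a symmetric matrix. As $z$ ranges over the nonzero vectors, $(S(-z),H(-z))$ ranges over the pairs $(s,(I-ss^T)/a)$ with $|s|=1$ and $a>0$. These pairs affinely span $\mathcal E$. To see this, suppose that
$$c+\langle b,s\rangle+a^{-1}\operatorname{tr}\{C(I-ss^T)\}=0$$
identically, with $C$ symmetric. Letting $a\to\infty$ gives $c=0$ and $b=0$. Then $C=(\operatorname{tr}C)I$, which forces $C=0$ because $d\ge2$.

Fix $u_0\in B$. Choose nonzero $z_1,\dots,z_N$ such that their pairs affinely span $\mathcal E$ and $u_0$ is interior to the convex hull of the $S(-z_i)$. Let $P_i$ be uniform on a small ball about $z_i$, and let $O$ be a small open ball about the origin. If the radii are small enough, each $F_{P_i}$ is smooth on $O$. Moreover, for every $y\in O$ the pairs $(F_{P_i}(y),F_{P_i}'(y))$ affinely span $\mathcal E$, and $u_0$ is interior to the convex hull of the $F_{P_i}(y)$.

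Let $T$ be the open simplex of positive probability vectors $t$. Write $F_t$, $Q_t$, and $\mu_t$ for the rank function, the quantile function, and the law of $Y$ under $\sum_it_iP_i$. The matrix $F_t'$ is positive definite on $O$, so $F_t$ is a diffeomorphism there. Expanding the product measure gives
$$\mu_t=\sum_{|\alpha|=n}t^\alpha\mu^{(\alpha)}$$
with finite nonnegative measures $\mu^{(\alpha)}$.

*The law $\nu$ has a density.* Let $E\subset O$ be a Borel set of Lebesgue measure zero, and fix $u\in B$. On the open set $\{t:Q_t(u)\in O\}$, the implicit function theorem shows that $t\mapsto Q_t(u)$ is smooth with derivative $-(F_t')^{-1}\partial_tF_t$. This derivative has rank $d$ by the spanning property. Hence $\{t:Q_t(u)\in E\}$ is a null subset of $T$.

Integrating with respect to $\nu(du)$ gives $\int_T\mu_t(E)\,dt=0$. Each $\mu^{(\alpha)}$ therefore has a density $p_\alpha$ on $O$. There is a $t\in T$ with $F_t(0)=u_0$, and $\nu$ is the image of $\mu_t$ under $F_t$. Thus $\nu$ is absolutely continuous near $u_0$. Since $u_0$ was arbitrary, $\nu$ has a Borel density $f$ on $B$.

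*The density is a polynomial.* For each $t\in T$ and almost every $y\in O$, a change of variables gives
$$f\{F_t(y)\}\det F_t'(y)=\sum_{|\alpha|=n}t^\alpha p_\alpha(y).\tag{A.4}$$
By Fubini's theorem we can fix a $y\in O$ for which (A.4) holds for almost every $t$. The affine map $t\mapsto(F_t(y),F_t'(y))$ sends $T$ onto an open set $\Omega\subset\mathcal E$, whose projection on $\mathbb R^d$ is a neighborhood of $u_0$.

The right side of (A.4) is a polynomial that agrees almost everywhere with a function of this affine map. Its derivatives along the fibers of the map therefore vanish. Hence it equals $R(F_t(y),F_t'(y))$ for some polynomial $R$ on $\mathcal E$ of degree at most $n$, and
$$f(u)\det A=R(u,A)\quad\text{for almost every }(u,A)\in\Omega .$$
By the same reasoning, the rational function $R(u,A)/\det A$ does not depend on $A$. Thus $R(u,A)=w(u)\det A$ with $w(u)=R(u,I)$, and $f=w$ almost everywhere near $u_0$. Either $w=0$ or $\deg w+d\le n$.

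The polynomials obtained from different points $u_0$ agree on overlapping neighborhoods. Since $B$ is connected, they all coincide. The common polynomial $w$ integrates to one, so $n\ge d$ and $\deg w\le n-d$.

*The statistic is determined by $w$.* Let $\varphi$ be bounded and continuous. By (A.3), the bounded symmetric function $\int\varphi\,d\Gamma-\int\varphi\,d\Pi_w$ of the observations has mean zero whenever $P$ has a bounded density. Take for $P$ a mixture of the uniform laws on $n$ arbitrary cubes, with weights $t_1,\dots,t_n$, and extract the coefficient of $t_1\cdots t_n$. This shows that the function integrates to zero over every product of cubes, so it vanishes almost everywhere. Using a countable determining family of functions $\varphi$, we obtain $\Gamma=\Pi_w$ almost everywhere.

*The weight is admissible.* We now know that $\Pi_w\ge0$ for almost every sample, and hence for every sample by weak continuity. So (4) is nonnegative away from the observations. Let $s_{d+1},\dots,s_n$ be arbitrary unit vectors. Take $x_i=-\varepsilon e_i$ for $i\le d$, where the $e_i$ are the coordinate vectors, and take $x_l=-l\,s_l$ for $l>d$. As $\varepsilon\to0$,
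$$\binom nd\varepsilon^dp(0)\to\mathcal D(I-e_1e_1^T,\dots,I-e_de_d^T)\,W(s_{d+1},\dots,s_n).$$
We have $I-e_ie_i^T\ge e_{i+1}e_{i+1}^T$, with indices taken modulo $d$. By (3), the mixed discriminant is therefore at least $1/d!$. Thus $W\ge0$ on the product of unit spheres. Since $W$ is affine in each argument, it is nonnegative on the product of closed balls.

### Proof of Theorem 3.1.1

By Theorems 2.2.1 and 2.1.1, $V=F_P(Y)$ has an admissible density $w$ of order $m=n-d$. Fix a coordinate vector $e$ and write $V=z+\tau e$ with $z\perp e$. Given $z$, the point $V$ lies on the chord with endpoints $s_\pm=z\pm ae$, where $a^2=1-|z|^2$. Put $b=(1+\tau/a)/2$, so that $V=bs_++(1-b)s_-$. Then
$$w(V)=\sum_{i=0}^m\binom mi b^i(1-b)^{m-i}\,W(\underbrace{s_+,\dots,s_+}_{i},\underbrace{s_-,\dots,s_-}_{m-i}).$$
The coefficients are nonnegative. Hence the conditional law of $b$ is a mixture of the laws $\mathrm{Beta}(i+1,m-i+1)$.

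Let $\bar\tau$ be the conditional mean of $\tau$ given $z$ and the mixture index. The formula for the variance of a beta law shows that the corresponding conditional variance is $(a^2-\bar\tau^2)/(m+3)$. Thus
$$(m+3)E\tau^2=Ea^2+(m+2)E\bar\tau^2 .$$
Since $a^2=1-|V|^2+\tau^2$ and $E\bar\tau=E\tau$, this becomes
$$(m+2)\operatorname{var}\tau=1-E|V|^2+(m+2)\operatorname{var}\bar\tau .\tag{A.5}$$
Drop the last term and sum over the $d$ coordinates. With $\Delta=E|V-u|^2$ we get $(m+2)\Delta\ge d(1-|u|^2-\Delta)$, which is (5).

Suppose that $u=0$ and equality holds. Then $\bar\tau=0$ almost surely for each coordinate. This forces $m=2k$ and $i=k$. So $w$ is a multiple of $(a^2-\tau^2)^k=(1-|v|^2)^k$ on almost every chord parallel to a coordinate axis. All partial derivatives of $w(v)/(1-|v|^2)^k$ therefore vanish on $B$, and $w$ is the central weight. Conversely, Fact 2.1.2 gives $E|V|^2=d/(n+2)$ for that weight.

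### Proof of Theorem 3.1.2

Put $m=n-d$ and $\beta=1-|u|^2$, and write $\hat f(t)=\int e^{-\mathrm i\langle t,\xi\rangle}f(\xi)\,d\xi$. Let $b_1$ be an even probability density in the Schwartz class whose transform has compact support. One example is the normalized square of the inverse transform of a real, even, smooth function with compact support. Fix $\varepsilon>0$ and a vector $e\in\{\pm e_1,\dots,\pm e_d\}$. Define the probability densities
$$b(\xi)=\varepsilon^{-d}b_1(\xi/\varepsilon),\qquad\kappa(\xi)\propto(1+|\xi/\varepsilon-e|^2)^{-(d+3)/2},$$
and put $\chi(t)=e^{-\beta|t|^2/2}\hat b(t)$.

For $s=(s_1,\dots,s_m)\in\bar B^m$, put
$$z_l=m^{-1/2}(s_l-u),\qquad\xi=\sum_lz_l,\qquad C=\sum_lz_lz_l^T ,$$
and define
$$W_m(s)=(2\pi)^{-d}\int\prod_{l=1}^m(1+\mathrm i\langle t,z_l\rangle)\,\chi(t)\hat\kappa(t)\,dt .$$
This function is real, symmetric, and affine in each $s_l$. We shall show that it is positive on $\bar B^m$ for all large $m$.

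Let $L(x)=\log(1+\mathrm ix)-\mathrm ix$ for real $x$. Then $L(x)=x^2/2+O(|x|^3)$ at zero, and each derivative of $L$ of order two or more is bounded. Since $|z_l|\le2m^{-1/2}$, the function $\sum_lL(\langle t,z_l\rangle)$ and each of its derivatives in $t$ are bounded on the support of $\chi$, uniformly in $m$ and $s$. On that support we also have
$$\sum_lL(\langle t,z_l\rangle)=\tfrac12t^TCt+O(m^{-1/2}).\tag{A.6}$$

Define $G_s$ by $\hat G_s(t)=\chi(t)\exp\sum_lL(\langle t,z_l\rangle)$. The functions $G_s$ have integral one and form a bounded set in the Schwartz space. By Fourier inversion, $W_m(s)=(G_s*\kappa)(\xi)$. The ratio $\kappa(\xi-\zeta)/\kappa(\xi)$ is at most a constant times $(1+|\zeta|)^{d+3}$. It tends to one as $|\xi|\to\infty$, uniformly for bounded $\zeta$. Hence there are constants $c$ and $R$, free of $m$ and $s$, such that
$$|W_m(s)|\le c\,\kappa(\xi)\ \text{ always},\qquad W_m(s)\ge\kappa(\xi)/2\ \text{ if }|\xi|\ge R.\tag{A.7}$$

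If $|\xi|\le R$, then
$$\operatorname{tr}C=m^{-1}\sum_l|s_l-u|^2\le\beta-2m^{-1/2}\langle u,\xi\rangle\le\beta+2Rm^{-1/2}.$$
Suppose that $W_m(s)\le0$ along a sequence with $m\to\infty$. By (A.7) we may pass to a subsequence along which $\xi\to\xi_0$ and $C\to C_0$, where $0\le C_0\le\beta I$. By (A.6), $W_m(s)$ then converges to the value at $\xi_0$ of the convolution $N(0,\beta I-C_0)*b*\kappa$. The normal factor may be degenerate, but the value is positive because $\kappa>0$. This contradiction proves that $W_m>0$ for all large $m$.

After normalization, $v\mapsto W_m(v,\dots,v)$ is therefore an admissible weight. At $v=u+m^{-1/2}\xi$ with $\xi$ fixed, we have $C=\xi\xi^T/m\to0$. Hence $W_m(v,\dots,v)\to\{N(0,\beta I)*b*\kappa\}(\xi)$. By (A.7) the convergence is dominated by $c\kappa$, which has a finite second moment. Thus $m^{1/2}(V-u)$ converges in law, together with its first two moments, to
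$$G+\varepsilon(\zeta+e).$$
Here $G\sim N(0,\beta I)$, and $\zeta$ is an independent centered vector with finite variance whose law does not depend on $\varepsilon$ or $e$.

The $2d$ choices of $e$ give the limiting means $\pm\varepsilon e_i$, and zero is interior to their convex hull. For large $m$, some convex combination of the $2d$ weights therefore has mean exactly $u$. This combination is admissible. Under it, the quadratic Wasserstein distance between $m^{1/2}(V-u)$ and $G$ has upper limit $O(\varepsilon)$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $m$ gives the required weights.

The assertions about $F_P(Y_n)$ now follow from Theorem 2.1.1. The last assertion follows by the delta method, since $Y_n\overset d=Q_P(V_n)$ and $Q_P'(u)=D_1^{-1}$.

### Proof of Theorem 3.2.1

Adding a large constant to a polynomial makes its polar form positive on $\bar B^m$. By linearity we may therefore assume that $w$ is admissible.

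In the notation of Theorem 2.1.3, Hadamard's inequality shows that the columns of the adjugate of $\Theta$ have length at most one. Hence $|\det\Theta|\,|Z|\le\sum_i|x_i|$. For distinct observations, (4) bounds $\Pi_w$ by a constant times the average, over subsets $J$, of the laws of the corresponding points $Z$. It follows that
$$\int|y|\,\Pi_w(x_1,\dots,x_r;dy)\le c_w\sum_i|x_i| ,\tag{A.8}$$
and weak continuity extends this inequality to all samples.

By Theorem 2.1.1, $\int|Q_P|w\,du=E|Y|<\infty$ and $\lambda_w(P)=EY=E\Lambda_w$. The uniform weight gives the integrability of $Q_P$. Taking for $P$ the empirical distribution gives the V-statistic identity. This proves part a. Part c follows from (A.8) and the projection theorem for U-statistics (Hoeffding 1948), because (A.8) also makes the difference between the two statistics $O_P(n^{-1})$.

For part b, the L moments determine $Q_P=\nabla g_P^*$ almost everywhere on $B$, by the Weierstrass theorem. This determines $g_P^*$ on $B$ up to a constant. It therefore determines $g_P(q)=\sup_{u\in B}\{\langle u,q\rangle-g_P^*(u)\}$, since $g_P(0)=0$. The symmetric difference quotients of $g_P$ give $F_P$ at every point. Finally, $F_P$ determines $P$ (Koltchinskii 1997, theorem 2.5).

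### Proof of Theorem 3.2.2

Let $P$ have density $f$. For a vector polynomial $a(u)$, consider the functional $\lambda(P)=\int_B\langle a,Q_P\rangle\,du$, and let $\psi$ be its influence function as in Theorem 3.2.1c. We first show that these functions $\psi$ form a dense subspace of the centered functions in $L^2(P)$.

Let $P'$ have a finite mean, and put $P_t=(1-t)P+tP'$. By Theorem 3.2.1a, the derivative of $\lambda(P_t)$ at $t=0$ is $\int\psi\,dP'$. We compute it in a second way when $a$ vanishes on the unit sphere. Since $|g_P(q)-|q||\le2E|X|$, the conjugate $g_P^*$ is bounded on $B$, and the same is true for $P_t$. Integration by parts gives
$$\lambda(P_t)=-\int_Bg_{P_t}^*\operatorname{div}a\;du .$$
The function $\delta=g_{P'}-g_P$ is bounded and continuous. The definition of the conjugate gives
$$-\delta\{Q_P(u)\}\le t^{-1}\{g_{P_t}^*(u)-g_P^*(u)\}\le-\delta\{Q_{P_t}(u)\}.$$
By dominated convergence,
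$$\int\psi\,dP'=\int_B\delta\{Q_P(u)\}\operatorname{div}a(u)\,du .\tag{A.9}$$

Suppose that a nonzero centered $\eta\in L^2(P)$ is orthogonal to every $\psi$. Then $\eta\,dP$ is a positive multiple of $P_+-P_-$, where $P_+$ and $P_-$ are distinct probability measures. They have finite means by the Cauchy–Schwarz inequality. By (A.9), the bounded continuous function $G=(g_{P_+}-g_{P_-})\circ Q_P$ satisfies $\int_BG\operatorname{div}a\,du=0$ whenever $a$ is $1-|u|^2$ times a vector polynomial.

Polynomials are dense in $C^1(\bar B)$, so the same identity holds for every smooth $a$ with compact support in $B$. Hence $G$ is constant. Since $Q_P$ maps $B$ onto $\mathbb R^d$ and both $g_{P_\pm}$ vanish at zero, we get $g_{P_+}=g_{P_-}$. As in the preceding proof, this gives $P_+=P_-$, a contradiction. The density assertion follows.

Let $\dot\ell=-\nabla f/f$ be the score. The matrix $\mathcal I=E\dot\ell\dot\ell^T$ is nonsingular, because a density cannot be constant in any direction. By the density assertion, we can choose a matrix polynomial $A_0$ such that the influence function $\psi$ of $\int_BA_0Q_P\,du$ is as close as we wish to $\mathcal I^{-1}\dot\ell$ in $L^2(P)$.

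Let $\Lambda$ be the corresponding kernel, and put $\bar A=\int_BA_0\,du$. By translation equivariance, $E_\mu\Lambda=E_0\Lambda+\bar A\mu$. The family is differentiable in quadratic mean, and $E_\mu|\Lambda|^2$ is locally bounded by (A.8). We may therefore differentiate under the expectation (Ibragimov and Has'minskii 1981, sec. I.7). This gives
$$\bar A=E\Big\{\Lambda\sum_i\dot\ell(X_i)^T\Big\}=E\,\psi\dot\ell^T ,$$
which is as close as we wish to $I$. Take $A=\bar A^{-1}A_0$ and $c=\int_BAQ_P\,du$. Then $\int_BAQ\,du-c$ equals $\mu$ when $Q$ is the quantile function of $f(x-\mu)$. Its influence function $\bar A^{-1}\psi$ is as close as we wish to $\mathcal I^{-1}\dot\ell$, and Theorem 3.2.1 completes the proof.
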